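# Consistent Correlation Clustering That Forgets the Arrival Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In online correlation clustering with recourse, the nodes of a signed graph arrive one by one. An algorithm must keep a clustering with few disagreements while rarely moving any node. Cohen-Addad, Lattanzi, Maggiori and Parotsidis obtain a constant competitive ratio with $O(\log n)$ moves per node by updating lazily, so their clustering depends on the arrival order. We ask whether this dependence is necessary.

The answer depends on the ratio. Ratio $3+\epsilon$ with logarithmic recourse is achieved by rerunning a static algorithm from scratch. Below an absolute constant $1+\epsilon_0$, any algorithm whose clustering reveals at most $s$ bits about the order moves the average node $\Omega(n/(s+1))-1$ times, regardless of its running time. This holds on bounded-degree graphs, where it is tight for all $s\le n/\log n$. We also show that rerunning the standard Pivot algorithm can move a node $\Omega(n/\log n)$ times in expectation.

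## 1. Introduction

Correlation clustering (Bansal et al., 2004) asks for a partition that contradicts as few pairwise similarity judgments as possible. The Pivot algorithm gives a 3-approximation (Ailon et al., 2008), and the best known polynomial-time ratio is just below $4/3$ (Azizeddin & Kipouridis, 2026).

When nodes arrive online and decisions are irrevocable, the competitive ratio is $\Omega(n)$ (Mathieu et al., 2010). Cohen-Addad et al. (2022) showed that a constant ratio is possible if each node may change cluster $O(\log n)$ times, and that the logarithm is necessary. Their model has since been used for fair clustering (Balkanski et al., 2025) and consensus clustering (Azgor et al., 2026).

Their algorithm is stable because it remembers: it records the origin of each cluster and leaves nodes where earlier decisions put them. Their two experimental baselines, Pivot and the Agreement algorithm of Cohen-Addad et al. (2021), remember nothing about the order. Yet in those experiments neither baseline moves any node more than 14 times. This suggests a question.

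> *How much must a consistent clustering remember about the order in which the nodes arrived?*

Dependence on the order has a price. Two replicas that receive the same data in different orders may disagree, and a published clustering may disclose who arrived recently.

Forgetting the order is known as history independence (Naor & Teague, 2001). Its recourse has been studied, for example, in load balancing (Bender et al., 2026). Censor-Hillel et al. (2016) showed that the pivots of Pivot can be maintained history independently with $O(1)$ expected changes per update. That bounds the total number of changes but does not protect an individual node.

**Our contributions.** We first show that a constant ratio requires no dependence on the order. We give a deterministic algorithm with recourse $2\log n+1$ whose partition is a function of the current graph. We also give a randomized $(3+\epsilon)$-competitive algorithm with recourse $O_\epsilon(\log n)$ in which even the cluster ids are computed from scratch.

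Our main result is that near-optimal clusterings cannot forget. We measure dependence on the order by mutual information, which we call *leakage*. On bounded-degree graphs, for a small constant $\epsilon$ and every $s\le n/\log n$, the optimal recourse at ratio $1+\epsilon$ and leakage $s$ is
$$\Theta\big(n/(s+1)\big).$$
Thus a history-independent algorithm needs $\Omega(n^2)$ moves in total, and logarithmic recourse requires $\Omega(n/\log n)$ bits of memory.

The closest earlier results are lower bounds on the *sensitivity* of approximation algorithms. Fleming & Yoshida (2024) proved polynomial bounds for constraint satisfaction. Yoshida & Zhang (2026) and Wang & Yoshida (2026) obtained linear worst-case and averaged bounds from locally testable codes. These results concern algorithms whose output distribution is determined by the input, which is the case $s=0$. Our bound also covers algorithms that use the history, and it gives the tight dependence on $s$.

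Finally, we prove that both baselines of Cohen-Addad et al. (2022) have nearly linear recourse in the worst case.

## 2. Problem Definition

We identify a complete signed graph with the graph of its positive edges. The cost of a partition is the number of edges between clusters plus the number of non-adjacent pairs inside clusters. Its minimum is $\mathrm{OPT}(G)$. We write $N[v]$ for the closed neighborhood of $v$ and set $d(v)=|N[v]|$. The symbol $\log$ denotes the binary logarithm.

An instance consists of a graph whose nodes have distinct names, together with an arrival order. Both are fixed in advance. Let $\sigma_t$ be the sequence of the first $t$ nodes and $G_t$ the graph they induce. The graph $G_t$ records names but not the order.

At time $t$ the algorithm outputs an assignment $f_t$ of cluster ids, which induces a partition $\mathcal C_t$. It is *$c$-competitive* if $\mathbb E\,\mathrm{cost}(\mathcal C_t)\le c\cdot\mathrm{OPT}(G_t)$ for all instances and all $t$. The *recourse* $r(u)$ is the number of times the id of $u$ changes.

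**Definition 1 (Leakage).** An algorithm has *leakage at most $s$* on $n$ nodes if
$$I(\mathcal C_t;\sigma_t\mid G_t)\le s$$
for every $t$ and every finitely supported random instance on at most $n$ nodes that is independent of the algorithm's coins.

**Definition 2 (Stateless algorithm).** An algorithm is *stateless* if $f_t$ is a function of $G_t$ and a read-only random seed $\omega$.

Suppose that $\mathcal C_t$ is a function of $G_t$, the seed, and an $s$-bit memory $M_t$. Then the leakage is at most
$$I(M_t,\omega;\sigma_t\mid G_t)=I(M_t;\sigma_t\mid G_t,\omega)\le s.$$
So stateless algorithms have zero leakage, and lower bounds on leakage are also lower bounds on memory. Leakage constrains only the partition. Our lower bound therefore allows the ids to be chosen with full knowledge of the history.

## 3. Algorithm

This section describes two algorithms and outlines their analysis. The full proofs are in Appendices A–D. For nodes $u,v$ let
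$$\delta(u,v)=|N[u]\triangle N[v]|,\qquad J(u,v)=\frac{\delta(u,v)}{|N[u]\cup N[v]|}.$$
Both satisfy the triangle inequality ($J$ is the Jaccard distance).

**Rounded Agreement.** The first algorithm is a sparse–dense decomposition in the spirit of Cohen-Addad et al. (2021) and Assadi & Wang (2022). It measures agreement against a rounded degree.

**Algorithm 1** ROUNDED AGREEMENT

1. Let $D(v)$ be the largest power of two not exceeding $d(v)$.
2. Call $v$ *dense* if at most $D(v)/10$ nodes $u\in N[v]$ have $\delta(u,v)>D(v)/10$.
3. Cluster two dense nodes $u,v$ together if and only if $J(u,v)\le1/5$.
4. Make every other node a singleton.

**Theorem 3.1.** *Running Algorithm 1 on each $G_t$ is $O(1)$-competitive and has zero leakage. Ids can be assigned online so that $r(u)\le2\log n+1$ for every node $u$.*

**Banded Pivot.** Given ranks, Pivot repeatedly takes the unclustered node of lowest rank, called a *pivot*, and clusters it with its unclustered neighbors. With i.i.d. continuous ranks its expected cost is at most $3\,\mathrm{OPT}$ (Ailon et al., 2008).

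Our variant has parameters $K$ and $k$ that depend only on $\epsilon$. Its seed consists of a uniform $\theta\in[0,1)$ and independent exponential ranks $\pi_j(u)$ of rate 1, one for each $j\ge1$ and each name $u$.

**Algorithm 2** BANDED PIVOT

1. Let $D_j=K^{j-\theta}$. The $j$-th *band* is $U_j=\{v: D_j/K\le d(v)<D_j\}$.
2. Run Pivot on each $G[U_j]$ with ranks $\pi_j$. Let $p(v)$ be the pivot of $v$.
3. *Keep* $v\in U_j$ if either of the following holds:
   - (i) $\pi_j(p(v))\le k/D_j$;
   - (ii) $p(v)$ has the lowest $\pi_j$-rank in $N[v]\cup N[p(v)]$, with neighborhoods taken in the whole graph.
4. Give each kept node $v$ the id $(p(v),0)$. *Discard* every other node $v$ by giving it the id $(v,1)$.

Truncating Pivot is a known idea in parallel, streaming and local algorithms (Behnezhad et al., 2022; Chakrabarty & Makarychev, 2023; Dalirrooyfard et al., 2024). Rank thresholds inversely proportional to the degree appear in Cambus et al. (2024). Here the bands bound the recourse of each node, and rule (ii) allows $k$ to be constant.

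**Theorem 3.2.** *For every $\epsilon\in(0,1]$ there are $K,k$ such that running Algorithm 2 on each $G_t$ is stateless and $(3+\epsilon)$-competitive. With probability at least $1-1/n$, every node has recourse $O_\epsilon(\log n)$.*

### 3.1. Bounding the competitive ratio

For Algorithm 1, we charge every disagreement to the sum of $J$ over the edges. This sum is at most $3\,\mathrm{OPT}$.

For Algorithm 2, two nodes of an optimal cluster have similar degrees unless the optimum pays for the difference. Hence the bands cost little. A node discarded from a small cluster already had most of its edges cut. Discarding a node from a large cluster requires two things: the cluster forms unusually late, and a nearby induced path or cross-band edge contains nodes of lower rank. The first makes the loss small, and the second lets us charge it to the optimum.

### 3.2. Bounding the recourse

Both analyses use the fact that $d$ and $\delta$ never decrease. In Algorithm 1, a node can become dense again only when its rounded degree changes. In Algorithm 2, each node enters and leaves a band at most once. While $v$ stays in a band, rule (i) depends on only $O_\epsilon(1)$ nodes in expectation. Rule (ii) changes $O(1)$ times for each new minimum rank in $N[v]$.

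## 4. Lower Bound

In this section we show that forgetting and consistency are incompatible near ratio 1.

**Theorem 4.1.** *There are absolute constants $\epsilon_0,c_0>0$ such that the following holds for all $n$ and $s\ge0$. Suppose an algorithm is $(1+\epsilon_0)$-competitive and has leakage at most $s$ on $n$-node instances of maximum degree at most 14. Then on some such instance*
$$\frac1n\,\mathbb E\sum_u r(u)\ \ge\ \frac{c_0\,n}{s+1}-1 .$$

The bound is tight, as we prove in Appendix E.

**Theorem 4.2.** *For all $\Delta\ge1$, $\epsilon\in(0,1]$ and $s\ge0$, there is a $(1+\epsilon)$-competitive algorithm for graphs of maximum degree at most $\Delta$ that has leakage at most $s$. Under it, every node always has recourse $O_{\Delta,\epsilon}(n/(s+1)+\log n)$.*

We encode a sparse linear system whose equations arrive in random order. Suppose an algorithm barely moves during $m$ arrivals and leaks little. Then its behavior on these arrivals can also be run backwards, at a cost of $O(s+1)$ bits of relative entropy. Alternating forward and backward steps lets an approximate solution move slowly while the entire system is resampled. Expansion makes this exponentially unlikely.

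The last step is an overlap-gap argument (Gamarnik & Sudan, 2017), applied along a resampling path as in Gamarnik et al. (2020) and Huang & Sellke (2025). The entropy calculation adapts the information-theoretic proof of Sidorenko's inequality for paths (see Szegedy, 2014).

### 4.1. The instance

Vectors are over $\mathbb F_2$, and $|y|$ is the Hamming weight of $y$.

**Lemma 4.3.** *There is $\alpha>0$ such that, for all large $N$, there is an invertible $H\in\mathbb F_2^{N\times N}$ with the following properties. Each row and column has between 5 and 7 ones, and $|Hy|\ge2|y|$ whenever $|y|\le\alpha N$.*

*Proof.* We use a standard fact about random regular graphs (Hoory et al., 2006, Section 4.6). For some $\alpha>0$ and all large $N$, there is a 6-regular bipartite graph with $N$ nodes per side in which every set $S$ of at most $\alpha N$ left nodes has at least $4.5|S|$ neighbors. At least $2\cdot4.5|S|-6|S|=3|S|$ of these have exactly one neighbor in $S$. So the biadjacency matrix $A$, with columns indexed by left nodes, satisfies $|Ay|\ge3|y|$ for $|y|\le\alpha N$.

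Put $H=A+\mathrm{diag}(z)$. The $i$-th leading principal minor is $z_i$ times the previous minor plus a term depending only on $z_1,\dots,z_{i-1}$. We can therefore choose the $z_i$ in turn so that all these minors equal 1. Finally, $|Hy|\ge|Ay|-|y|$. □

A *system* is a vector $\beta\in\{0,1,*\}^N$. It contains the equation $(Hx)_i=\beta_i$ when $\beta_i\ne*$. Otherwise index $i$ is *absent*. Every system is satisfiable because $H$ is invertible.

We turn $\beta$ into a graph $G(\beta)$ using the variable-cycle gadget of Komusiewicz & Uhlmann (2012).

- Write each of the $2N$ possible equations as a conjunction of exactly 64 clauses, each containing every variable of the equation once. Repeat clauses if necessary. A variable occurs in at most $7\cdot2\cdot64=896$ of these clauses.
- For each variable, create a cycle on nodes $0,\dots,3583$. Its two perfect matchings are $M_1=\{\{2i,2i+1\}\}_i$ and $M_0=\{\{2i+1,2i+2\}\}_i$. Reserve a separate block of four consecutive nodes for each possible clause containing the variable.
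- For each clause of each equation in $\beta$, create a *clause node*. For each of its literals, join it to both ends of one edge in the reserved block. Use an edge of $M_1$ for a positive literal and an edge of $M_0$ for a negative one.

All possible nodes have fixed names, so $\beta$ and $G(\beta)$ determine each other. The graph has maximum degree at most 14, at most $3648N$ nodes, and at most $4480N$ edges.

From a partition $\mathcal C$ we decode an assignment $x(\mathcal C)$. Its $j$-th bit is 1 if and only if nodes 0 and 1 of cycle $j$ share a cluster.

**Lemma 4.4.** *The assignment $x(\mathcal C)$ violates at most $42\big(\mathrm{cost}(\mathcal C)-\mathrm{OPT}(G(\beta))\big)$ equations of $\beta$.*

*Proof.* Let a cluster $C$ have $a$ cycle nodes, $q$ clause nodes and $e$ edges. Put
$$g(C)=2e-\binom{|C|}2,\qquad w(C)=\frac a2+2q.$$
Then $\mathrm{cost}(\mathcal C)=|E|-\sum_C g(C)$, and $\sum_Cw(C)$ does not depend on $\mathcal C$.

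Call $C$ *perfect* if it is a cycle edge, or a triangle formed by a cycle edge and a clause node. Perfect clusters have $g=w$. We claim that every other cluster has $w-g\ge|C|/6$.

The claim is clear if $g\le0$. Each cycle node has at most one clause neighbor, so $e\le2a$. Thus $g\le0$ if $a=0$ or $|C|\ge9$. In the remaining cases $C$ contains at most $a-1$ cycle edges.

- If $q=0$, then $g\le(a-1)(4-a)/2$. An imperfect cluster with $g>0$ has $a=3$ and $w-g=1/2$.
- If $q=1$, then $g\le2$, so $w-g\ge a/2\ge|C|/4$. For $a\le2$, the bound on $g$ follows from imperfection. For $a\ge3$ we have $e\le2a-2$, since a clause node has at most two neighbors on any cycle. Hence $g\le4a-4-\binom{a+1}2\le2$.
- If $q\ge2$, then $g\le4a-2-\binom{a+2}2\le0$.

A solution $x$ of $\beta$ gives a partition into perfect clusters. Use $M_{x_j}$ on cycle $j$, and attach each clause node to the edge of a true literal. Therefore
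$$\mathrm{cost}(\mathcal C)-\mathrm{OPT}=\sum_C\big(w(C)-g(C)\big),$$
and at most $6(\mathrm{cost}(\mathcal C)-\mathrm{OPT})$ nodes lie in imperfect clusters.

If cycle $j$ meets only perfect clusters, they induce the matching $M_{x(\mathcal C)_j}$ on it. Any clause whose node is attached to this cycle is then satisfied. So every violated equation has a node in an imperfect cluster, either among its clause nodes or on the cycle of one of its variables. Each such node accounts for at most 7 equations. □

### 4.2. Solutions cannot follow a resampled system

Let $h$ be the binary entropy function. Fix $\rho=\min\{\alpha/2,1/100\}$, and then fix $\gamma\in(0,\rho/8]$ small enough that
$$\kappa_0:=h(1.5\rho)-h(1.1\rho)-h(4\gamma)>0.$$
Let $\bar\beta$ be $\beta$ with each $*$ replaced by 0. We say that $x$ *fits* $\beta$ if $|Hx+\bar\beta|\le2\gamma N$. Two assignments are *close* if they differ in at most $\rho N/10$ bits.

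Fix integers $k,m$ with $(1-\gamma)N\le k<k+m\le N$. Let $\beta$ be a uniform system with $k$ equations. Obtain $\beta'$ by filling $m$ uniformly chosen absent indices with independent uniform bits. Let $\mu$ be the law of $(\beta,\beta')$. Given $\beta'$, the system $\beta$ is obtained by deleting $m$ uniformly chosen equations.

The *alternating walk* of a law on pairs $(X,Y)$ is the following Markov chain. It starts from the law of $X$, and then alternately draws $Y$ given $X$ and $X$ given $Y$. Any two consecutive terms have the original joint law, up to their order.

Let $\beta_0,\dots,\beta_{2L}$ be the alternating walk of $\mu$, where $L=\lceil2N/m\rceil\le3N/m$. Call this sequence *traceable* if there are $x_0,\dots,x_{2L}$ such that each $x_\ell$ fits $\beta_\ell$ and consecutive assignments are close.

**Lemma 4.5.** *There is an absolute constant $\kappa\in(0,1)$ such that, for all large $N$ and all $k,m$ as above, the walk is traceable with probability at most $2^{-\kappa N}$.*

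*Proof.* Put $e_\ell=\bar\beta_0+\bar\beta_\ell$. If the walk is traceable, put $y_\ell=x_0+x_\ell$. Then $|Hy_\ell+e_\ell|\le4\gamma N$.

*Case 1: some $|y_\ell|\ge\rho N$.* For the first such $\ell$ we have $|y_\ell|\le1.1\rho N$. So $e_\ell$ belongs to the fixed set
$$F=\{e:\ |e+Hy|\le4\gamma N\text{ for some }y\text{ with }\rho N\le|y|\le1.1\rho N\}.$$
We have $|F|\le2^{(h(1.1\rho)+h(4\gamma))N}$. Since $2|y|\le|Hy|\le7|y|$ for these $y$, every vector of $F$ has weight between $1.5\rho N$ and $N/10$.

The law of $e_\ell$ is invariant under permutations of the coordinates. It therefore gives a vector of $F$ of weight $w$ probability at most
$$\binom Nw^{-1}\le(N+1)2^{-h(1.5\rho)N}.$$
By a union bound over $F$ and $\ell$, this case has probability at most $6N(N+1)2^{-\kappa_0N}$.

*Case 2: all $|y_\ell|<\rho N$.* Then $|e_{2L}|\le7\rho N+4\gamma N\le N/10$. Let $R$ be the set of indices absent at some step of the walk.

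A fixed set of at least $N/2$ present indices survives a deletion step intact with probability at most $2^{-m}$. There are $L$ deletion steps, so
$$\Pr[|R|<N/2]\le2^{N-mL}\le2^{-N}.$$
If $|R|\ge N/2$, then at least $0.4N$ indices of $R$ are present at the end. Their final bits were drawn in insertion steps. Conditional on $\beta_0$ and on the sequence of sets of present indices, these bits are independent and uniform. By Hoeffding's inequality, $|e_{2L}|\le N/10$ then has probability at most $e^{-N/20}$.

Adding the three bounds proves the lemma. □

### 4.3. Running the algorithm backwards

**Lemma 4.6.** *Let $(\beta,\beta')\sim\mu$, and let $x,x'$ be random assignments with*
$$I(x;\beta'\mid\beta)=0,\qquad I(x';\beta\mid\beta')\le s.$$
*Let $Q$ be the event that $x$ fits $\beta$, $x'$ fits $\beta'$, and $x,x'$ are close. If $N$ is large and $m\ge14(s+1)/\kappa$, then $\Pr[Q]<1/2$.*

*Proof.* Suppose $\Pr[Q]\ge1/2$. Let $Z$ be the indicator of $Q$, and let $\nu$ be the law of $((\beta,x),(\beta',x'))$ conditioned on $Q$.

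We have $I(x',Z;\beta\mid\beta')\le s+1$. This quantity is the expected relative entropy of the law of $\beta$ given $(\beta',x',Z)$ with respect to $\mu(\beta\mid\beta')$. All terms of the expectation are nonnegative, and those with $Z=1$ have total weight at least $1/2$. Hence
$$\mathbb E_\nu\,\mathrm{KL}\big(\nu(\beta\mid\beta',x')\,\|\,\mu(\beta\mid\beta')\big)\le2(s+1).\tag{1}$$
In the same way, $I(x,Z;\beta'\mid\beta)\le1$ gives
$$\mathbb E_\nu\,\mathrm{KL}\big(\nu(\beta'\mid\beta,x)\,\|\,\mu(\beta'\mid\beta)\big)\le2.\tag{2}$$
Also $\mathrm{KL}(\nu(\beta)\,\|\,\mu(\beta))\le1$, because $\nu(\beta)\le2\mu(\beta)$.

Let $P$ be the law of the first $2L+1$ terms of the alternating walk of $\nu$. Each term is a system together with an assignment. Under $P$ the sequence of systems is traceable with probability 1.

Define a second process $P'$ as follows. It draws each system exactly as the walk of $\mu$ does, ignoring the assignments. It then draws the accompanying assignment from the conditional law that $P$ uses given everything drawn so far, or arbitrarily if that law is undefined. Under $P'$ the systems form the walk of $\mu$.

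Apply the chain rule to $\mathrm{KL}(P\|P')$. The assignments contribute zero, and the first system contributes at most 1. Consecutive terms have law $\nu$ under $P$, so (1) bounds each deletion step and (2) bounds each insertion step. Lemma 4.5 and the data processing inequality now give
$$\kappa N\le\log\frac1{P'(\text{traceable})}\le\mathrm{KL}(P\|P')\le1+L(2s+4)\le\frac{13(s+1)N}m .$$
This contradicts the assumption on $m$. □

*Proof of Theorem 4.1.* By taking $c_0$ small we may assume that $n$ is large. Let $N=\lfloor n/3648\rfloor$ and $\epsilon_0=\gamma/(2\cdot10^6)$.

First reveal $n-3648N$ isolated nodes and all the cycles, in a fixed order. The isolated nodes do not change $\mathrm{OPT}$ and cannot lower the cost of a partition, so Lemma 4.4 still applies. Then reveal the $N$ equations in uniformly random order, with independent uniform right-hand sides. An equation is revealed by the arrival of its 64 clause nodes in a fixed order.

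Let $m=\lceil14(s+1)/\kappa\rceil$. The last $\lfloor\gamma N\rfloor$ equations contain $\lfloor\gamma N/m\rfloor$ disjoint windows of $m$ consecutive equations. Fix one window. Let $\beta,\beta'$ be the systems just before and just after it, and let $x,x'$ be decoded from the algorithm's partitions at those times.

Then $(\beta,\beta')\sim\mu$. Given $\beta$, the new equations are independent of the past and of the coins, so $I(x;\beta'\mid\beta)=0$. The system $\beta$ is a function of the arrival sequence up to the end of the window, so the leakage bound gives $I(x';\beta\mid\beta')\le s$. Thus Lemma 4.6 applies.

By Lemma 4.4 and Markov's inequality, $x$ violates more than $\gamma N$ equations with probability at most $42\cdot4480\,\epsilon_0/\gamma<1/8$. At most $\gamma N$ indices are absent, so $x$ fits $\beta$ with probability at least $7/8$. The same holds for $x'$ and $\beta'$. Consequently, $x$ and $x'$ fail to be close with probability at least $1-1/2-2/8=1/4$.

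Whenever $x_j\ne x'_j$, node 0 or node 1 of cycle $j$ changed its id during the window. Summing over the windows gives
$$\mathbb E\sum_ur(u)\ge\frac{\rho N}{40}\left\lfloor\frac{\gamma N}m\right\rfloor .$$
Some instance in the support attains this expectation, and the theorem follows. □

## 5. Baselines

We now show that the two baselines of Cohen-Addad et al. (2022) are not consistent without modification. In each construction, two fixed nodes are repeatedly joined and separated. The bounds therefore hold for every choice of ids.

**Proposition 5.1.** *Rerunning Pivot with fixed i.i.d. ranks gives some node expected recourse $\Omega(n/\log n)$ on some $n$-node instance.*

*Proof.* Start with an edge $uv$, and let $m=\lceil6(1+\ln n)\rceil$. In round $i$, reveal a node $a_i$ adjacent only to $v$. Then reveal $m$ nodes, each adjacent to exactly $a_1,\dots,a_i$. There are $\Theta(n/\log n)$ rounds.

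Consider the end of round $i$. The *suffix* of $a_j$ consists of $a_j$ and all later nodes. The probability that some $a_j$ has the lowest rank in its suffix is at most
$$\sum_{\ell=1}^{i}\frac1{\ell(m+1)}\le\frac16.$$

Suppose this does not happen. We claim that no $a_j$ is a pivot. Otherwise, take the pivot $a_j$ of lowest rank. The lowest-ranked node $z$ of its suffix is not an $a$-node, so it is adjacent to $a_j$ and is not a pivot. Thus $z$ has a pivot neighbor of still lower rank. That neighbor is an $a$-node, a contradiction. It follows that $u$ and $v$ share a cluster.

With probability $1/3$, the node $a_{i+1}$ has lower rank than both $u$ and $v$. In that case, right after it arrives, $v$ belongs to the cluster of an $a$-node and is separated from $u$. So each round after the first forces $u$ or $v$ to move with probability at least $1/3-1/6$. □

**Proposition 5.2.** *Rerunning the Agreement algorithm with a fixed parameter $\epsilon\le1/4$ has recourse $\Omega_\epsilon(n)$.*

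*Proof.* Take a large clique of size $q$ containing $v$, with $x$ leaves attached to $v$. The leaves do not agree with $v$. The other clique nodes agree with each other and are not light. So $v$ is clustered with them exactly when $x<\epsilon(q+x)$. (Using open neighborhoods shifts this threshold by a constant.)

Start with $q=\lfloor n/2\rfloor$ and $x=0$. Add a leaf when the inequality holds and a clique node when it fails. After at most $n/6+O(1)$ arrivals, its truth value changes every $O(1/\epsilon)$ arrivals. □

## Conclusions and Future Work

Logarithmic recourse needs no memory of the arrival order at ratio $3+\epsilon$, and it needs $\Omega(n/\log n)$ bits at ratio $1+\epsilon_0$. Our $\epsilon_0$ is very small, and locating the transition between these ratios is open.

The constant in the recourse bound of Theorem 3.2 is doubly exponential in $1/\epsilon$, and we have not tried to optimize it. The algorithm of Theorem 4.2 takes exponential time. It serves to show that the lower bound is tight.

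## A. Preliminaries

An *induced path* is an ordered triple $(v,u,w)$ of distinct nodes in which $vu$ and $uw$ are edges and $vw$ is not. Every partition disagrees with at least one of its three pairs. Let $J(v)=\sum_{u\in N[v]}J(u,v)$.

**Lemma A.1.** $\sum_vJ(v)\le6\,\mathrm{OPT}$.

*Proof.* Give the induced path $(v,u,w)$ weight $1/|N[u]\cup N[v]|$. The total weight is $\frac12\sum_vJ(v)$.

Fix a pair of nodes. The paths in which it is $\{v,u\}$ have total weight at most 1. Those in which it is $\{u,w\}$ have total weight at most 2: after choosing which node is $u$, there are at most $d(u)$ choices of $v$, each of weight at most $1/d(u)$. Likewise, those in which it is $\{v,w\}$ have total weight at most 2.

So an edge carries weight at most 3 and a non-edge at most 2. Charging each path to a disagreement of the optimum bounds the total weight by $3\,\mathrm{OPT}$. □

## B. Properties of the Rounded Agreement algorithm

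**Lemma B.1.** *If $u$ and $v$ are dense, then $J(u,v)\le1/5$ or $J(u,v)\ge4/5$.*

*Proof.* Let $d=\max\{d(u),d(v)\}$. If $|N[u]\cap N[v]|\le d/5$, then $J(u,v)\ge4/5$. Otherwise, by density, the intersection contains a node $w$ with $\delta(u,w)\le d/10$ and $\delta(v,w)\le d/10$. Then $\delta(u,v)\le d/5$, so $J(u,v)\le1/5$. □

Together with the triangle inequality, this shows that Step 3 of Algorithm 1 defines a partition.

*Proof of Theorem 3.1.* The partition depends only on $G_t$, so the leakage is zero.

*Cost.* A node $v$ that is not dense has more than $d(v)/20$ neighbors $u$ with $\delta(u,v)>d(v)/20$. Each of them satisfies
$$J(u,v)\ge\frac{\delta(u,v)}{d(v)+\delta(u,v)}\ge\frac1{21}.$$
Thus $d(v)\le420J(v)$, which pays for all edges at $v$.

Now let $v$ be dense. By Lemma B.1, it has at most $\frac54J(v)$ cut edges to dense nodes. Consider a non-neighbor $w$ in its cluster. It has at least $0.8\,d(v)$ common neighbors $u$ with $v$, and at least $0.7\,d(v)$ of them satisfy $|N[u]\cup N[v]|\le1.1\,d(v)$. So $w$ contributes at least $7/11$ to $J(v)$. Hence there are at most $\frac{11}7J(v)$ such nodes $w$.

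The total cost is therefore at most $420\sum_vJ(v)\le2520\,\mathrm{OPT}$.

*Recourse.* For $u\ne v$, one arrival changes $J(u,v)$ by at most $1/(|N[u]\cup N[v]|+1)\le1/3$. By Lemma B.1, two nodes that are dense at both times $t-1$ and $t$ are together at both times or at neither.

Let a cluster of dense nodes inherit the id of any member that was dense at time $t-1$. Give it a fresh id if it has no such member. By the previous paragraph, this is well defined and gives different clusters different ids. A node that is not dense uses an id reserved for it.

A node now changes id only when it becomes dense or stops being dense. Neighborhoods and $\delta$ only grow, so $v$ can become dense only when $D(v)$ changes. This happens at most $\log n$ times, giving $r(v)\le2\log n+1$. □

## C. Bounding the competitive ratio of Banded Pivot

Fix a graph $G$. Let $\mathcal P$ be the partition after Step 2 of Algorithm 2, and let $X$ be the number of edges between bands. Put
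$$W=X+\sum_j\mathrm{OPT}(G[U_j]).$$
The guarantee of Pivot gives $\mathbb E[\mathrm{cost}(\mathcal P)\mid\theta]\le3W$.

**Lemma C.1.** $\mathbb E\,W\le(1+4/\ln K)\,\mathrm{OPT}(G)$.

*Proof.* The quantity $W$ is at most the cost of an optimal partition after it is split along the bands.

Let $v$ lie in an optimal cluster $C$ and have $c(v)$ disagreements. Then $|d(v)-|C||\le c(v)$. Also $d(v)\ge|C|/2$, since otherwise making $v$ a singleton would lower the cost. Hence $|\ln(d(v)/|C|)|\le2c(v)/|C|$.

Two nodes $u,v\in C$ fall in different bands with probability at most
$$\frac{|\ln d(u)-\ln d(v)|}{\ln K}\le\frac{2(c(u)+c(v))}{|C|\ln K}.$$
Summing over all such pairs gives at most $2\sum_vc(v)/\ln K=4\,\mathrm{OPT}/\ln K$. □

Set $K=e^{32/\epsilon}$ and $\eta=\epsilon/48$. Choose an integer $k\ge1$ such that
$$\xi:=\int_k^\infty y^2e^{-\eta y/(2K)}\,dy\le\epsilon/32 .$$

**Lemma C.2.** *Given $\theta$, discarding nodes increases the expected cost by at most $(12\eta+8\xi)W$.*

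*Proof.* Discarding $v$ costs at most the number of its neighbors in its cluster of $\mathcal P$. Fix a band $U$, with upper limit $D$ and ranks $\pi$. Clusters of size one cause no loss. Call any other cluster *small* if its size is at most $\eta D/K$, and *large* otherwise.

*Small clusters.* A node $v$ in a small cluster has at most $\eta\,d(v)$ neighbors inside it and at least $d(v)/2$ outside it. The loss over all bands is thus at most $4\eta\,\mathrm{cost}(\mathcal P)$. Its expectation is at most $12\eta W$.

*Large clusters.* A large cluster has at least $M=\eta D/(2K)$ members besides its pivot. Define a *witness* for $a\in U$ to be a set of one of two types:

- $\{z\}$, where $z\in N[a]\setminus U$;
- $\{z,w\}$, where $(a,z,w)$ is an induced path in $G[U]$.

Let $x_a$ and $b_a$ be the numbers of witnesses of the two types. Let $\mathcal E(p,Z)$ be the event that $p$ is the pivot of a large cluster, that $\pi(p)>k/D$, and that every node of $Z$ has rank below $\pi(p)$.

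Suppose $v$ is discarded from a large cluster with pivot $p$. Since rule (ii) fails, some $a\in\{v,p\}$ has a node $z\in N[a]$ with $\pi(z)<\pi(p)$. If $z\in U$, let $w$ be its pivot. Then $\pi(w)\le\pi(z)$. Moreover $w\notin N[a]$, because $a$ remains unclustered until $p$ is chosen. So $(a,z,w)$ is an induced path. In either case, since rule (i) also fails, $\mathcal E(p,Z)$ holds for some witness $Z$ of $a$.

We claim that
$$\Pr[\mathcal E(p,Z)]\le\int_{k/D}^\infty\tau^{|Z|}e^{-M\tau}\,d\tau.\tag{3}$$
The event is empty if $p\in Z$. Otherwise, condition on $\pi(p)=\tau$, whose density is at most 1. Condition also on the ranks of $Z$, which are all below $\tau$ with probability at most $\tau^{|Z|}$.

View ranks as the times at which clocks ring. On $\mathcal E(p,Z)$, at every time before $\tau$, the node $p$ is unclustered and has at least $M$ unclustered neighbors in $U\setminus Z$. By memorylessness, each such neighbor rings at rate 1. If one rings, it becomes a pivot and takes $p$. So this condition fails at rate at least $M$ for as long as it holds, and it lasts until $\tau$ with probability at most $e^{-M\tau}$. This proves (3).

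Fix $a$ and $Z$. In the case $a=v$, there are at most $D$ choices of $p$, and the loss is at most $D$. In the case $a=p$, the loss of the whole cluster is at most $D^2$. Substituting $y=D\tau$, the expected loss in this band is at most
$$2D^2\sum_{a\in U}\int_{k/D}^\infty(x_a\tau+b_a\tau^2)e^{-M\tau}d\tau\ \le\ 2\xi\sum_{a\in U}\Big(x_a+\frac{b_a}D\Big).$$

Over all bands, the $x_a$ sum to $2X$. Each pair lies in at most $4D$ ordered induced paths of $G[U]$, so $\sum_{a\in U}b_a\le4D\cdot\mathrm{OPT}(G[U])$. The total expected loss from large clusters is therefore at most $8\xi W$. □

Combining the two lemmas, the competitive ratio is at most
$$(3+12\eta+8\xi)(1+4/\ln K)\le(3+\epsilon/2)(1+\epsilon/8)\le3+\epsilon .$$

## D. Bounding the recourse of Banded Pivot

Fix the instance, the shift $\theta$, and a node $v$. Degrees never decrease, so every node belongs to a given band during one interval of time, possibly empty.

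Let $R_j$ be the number of id changes of $v$ between consecutive times at which it is in band $j$. This number depends only on $\pi_j$, so the $R_j$ are independent. At most $\log n+2$ bands are ever used, and $r(v)\le\sum_jR_j+\log n+2$.

**Lemma D.1.** *There is $\lambda>0$, depending only on $\epsilon$, such that $\mathbb E\,e^{\lambda R_j}\le2$ for every $j$.*

*Proof.* Write $D=D_j$ and $\pi=\pi_j$, and let $U^t$ be band $j$ at time $t$. Let $A_t=p(v)$ if rule (i) holds at time $t$, and $A_t=\bot$ otherwise. Define $B_t$ in the same way for rule (ii). The pair $(A_t,B_t)$ determines the id of $v$.

*Changes of $B_t$.* Let $h_t$ be the lowest-ranked node of $N[v]$ at time $t$. Rule (ii) holds exactly when $h_t\in U^t$ and $h_t$ has the lowest rank in $N[h_t]$. In that case $B_t=h_t$. While $h_t$ is fixed, each of these two conditions holds on an interval of time. So $B_t$ changes at most $3Y+2$ times, where $Y$ is the number of changes of $h_t$ while $v$ is in the band.

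When $d(v)$ grows to $i$, the node $h_t$ changes with probability $1/i$. These record events are independent. There are fewer than $D$ of them, each of probability at most $K/D$. Hence $\mathbb E\,e^Y\le e^{2K}$.

*Changes of $A_t$.* Let $\Gamma$ consist of the edges whose two ends are simultaneously in the band at some time. Every node has fewer than $D$ neighbors at its last time in the band, so $\Gamma$ has maximum degree less than $D$.

Let $S$ contain $v$ and the endpoints of all walks $v,u_1,\dots,u_\ell$ in $\Gamma$ with
$$k/D\ge\pi(u_1)>\dots>\pi(u_\ell).$$
A node of $U^t$ is a pivot exactly when none of its lower-ranked neighbors in $U^t$ is a pivot. Also, $A_t$ is the lowest-ranked pivot in $N[v]\cap U^t$ of rank at most $k/D$, if there is one. By induction on ranks, $S\cap U^t$ determines $A_t$. Each node enters and leaves the band at most once, so $A_t$ changes at most $2|S|$ times.

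We bound $|S|$ by slicing the ranks, as in the analysis of local computation algorithms (Alon et al., 2012). Generate each $\pi(u)$ as the first point of a Poisson process of rate 1. Split $(0,k/D]$ into $4k$ equal intervals, numbered from last to first. Call $u$ *$i$-marked* if its process has a point in interval $i$. The marks are independent, and each has probability at most $1/(4D)$.

Let $S_0=\{v\}$. Obtain $S_i$ from $S_{i-1}$ by repeatedly adding $i$-marked $\Gamma$-neighbors of the current set. Then $S\subseteq S_{4k}$.

Condition on $S_{i-1}$, and suppose $|S_{i-1}|\le y$ for an integer $y$. Build $S_i$ by processing its nodes one at a time and testing their untested neighbors. If $|S_i|>2y$, then the first $2y$ processed nodes reveal more than $y$ marks in at most $2yD$ tests. The expected number of marks in that many tests is at most $y/2$. By the Chernoff bound, this event has probability at most $e^{-y/6}$. Therefore, for every integer $y\ge1$,
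$$\Pr\big[|S|>2^{4k}y\big]\le4k\,e^{-y/6}.$$

Thus $R_j\le2|S|+3Y+2$ has an exponential tail whose constants depend only on $\epsilon$. The lemma follows. □

By independence, $\mathbb E\,e^{\lambda\sum_jR_j}\le4n$. Markov's inequality gives $\sum_jR_j\le\lambda^{-1}\ln(4n^3)$ except with probability $n^{-2}$. A union bound over $v$, together with Appendix C, proves Theorem 3.2. □

## E. Matching the lower bound

We prove Theorem 4.2 by occasionally resampling from the exponential mechanism (McSherry & Talwar, 2007).

Let $E_t$ be the set of edges in those components of $G_t$ that are not cliques. These sets grow with $t$.

Optimal clusters are connected and have at most $2\Delta+1$ nodes. Inside a non-clique component, each optimal cluster is incident to a disagreement. Each disagreement touches at most two clusters. So the non-clique components have at most $2(2\Delta+1)\mathrm{OPT}(G_t)$ nodes, and
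$$|E_t|\le B\cdot\mathrm{OPT}(G_t),\qquad\text{where }B=\Delta(2\Delta+1).$$

For $F\subseteq E_t$, let $\mathcal C_t(F)$ be the partition that keeps each clique component as a cluster and groups the remaining nodes by the connected components of $F$. Let
$$\varphi_t(F)=|E_t\setminus F|+\#\{\text{non-adjacent pairs connected by a path in }F\}.$$
Then $\mathrm{cost}(\mathcal C_t(F))\le\varphi_t(F)$. Taking $F$ to be the edges of $E_t$ inside optimal clusters shows that $\min_F\varphi_t(F)=\mathrm{OPT}(G_t)$.

Put $\lambda=2B/\epsilon$. Define a distribution on the subsets of $E_t$ by $P_t(F)=2^{-\lambda\varphi_t(F)}/Z_t$. Its entropy equals $\lambda\,\mathbb E\varphi_t+\log Z_t$ and is at most $|E_t|$. Since $\log Z_t\ge-\lambda\,\mathrm{OPT}(G_t)$, we obtain
$$\mathbb E_{P_t}\varphi_t\le\mathrm{OPT}(G_t)+|E_t|/\lambda.\tag{4}$$

**The algorithm.** Maintain a time $\tau$ and a sample $F\sim P_\tau$, starting from $\tau=0$ and $F=\emptyset$. At time $t$, check whether
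$$|E_t\setminus E_\tau|>\min\{|E_\tau|/\lambda,\ s/(\lambda+1)\}.$$
If so, *rebuild*: set $\tau=t$ and draw a fresh $F\sim P_t$. Then output $\mathcal C_t(F)$. The rebuild times depend only on the instance. Below, $q=|E_t\setminus E_\tau|$ is measured after any rebuild at time $t$.

**Competitive ratio.** We have $\varphi_t(F)=\varphi_\tau(F)+q$. By (4), the expected cost is at most
$$\mathrm{OPT}(G_\tau)+2|E_\tau|/\lambda\le(1+\epsilon)\,\mathrm{OPT}(G_\tau)\le(1+\epsilon)\,\mathrm{OPT}(G_t).$$

**Leakage.** Every $F'\subseteq E_t$ satisfies $\varphi_t(F')\ge\varphi_\tau(F'\cap E_\tau)$, so $Z_t\le2^qZ_\tau$. Hence, for all $F\subseteq E_\tau$,
$$\frac{P_\tau(F)}{P_t(F)}\le2^{(\lambda+1)q}\le2^s.$$
The distribution $P_t$ depends only on $G_t$. For any random instance it follows that
$$I(\mathcal C_t;\sigma_t\mid G_t)\le I(F;\sigma_t\mid G_t)\le\mathbb E\,\mathrm{KL}(P_\tau\|P_t)\le s.$$

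**Recourse.** Between consecutive rebuilds, the integer $|E_t|$ either grows by a factor larger than $1+1/\lambda$ or increases by more than $s/(\lambda+1)$. Since $|E_t|\le\Delta n/2$, there are $O_{\Delta,\epsilon}(\log n+n/(s+1))$ rebuilds.

Let each clique component keep its id as it grows. Apart from rebuilds, a node then changes id only when its component stops being a clique, which happens at most once. This proves Theorem 4.2. □
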